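\documentclass[reqno]{amsart}
\usepackage{amssymb,mathrsfs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{{\mathbf{R}}}
\newcommand{\CC}{{\mathbf{C}}}
\newcommand{\E}{{\mathbf{E}}}
\newcommand{\ID}{{\mathrm{id}}}
\newcommand{\SP}{{\mathscr{P}}}
\newcommand{\WAS}{{\mathrm{W}}}
\newcommand{\RHO}{\varrho}
\newcommand{\TC}{{\mathbb{T}_{C_\varrho}}}
\newcommand{\LL}{{\mathcal{L}}}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\numberwithin{equation}{section}

\title[Projection onto Monotone Transport Plans]{Sharp velocity bounds for the projection onto monotone transport plans, uniform in the first marginal.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Monotone transport plans, tangent cone, metric projection, best constant.}

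\begin{document}

\begin{abstract}
We determine how much integrability survives when a step of free transport is projected onto the cone of monotone plans in $\R^d\times\R^d$. For $2\le p<\infty$, the $L^p$ norm of the velocity grows at most by the factor $p/(2\sqrt{p-1})$. If the initial speed is at most $1$, the mass that reaches a speed above $M$ is $O(e^{-2M^2})$. For every $d\ge2$, we construct examples showing that this factor and this order of decay are optimal among bounds valid for all first marginals, and that there is no such $L^p$ bound for $p<2$ or $p=\infty$.
\end{abstract}

\maketitle

\section{Introduction.}

The variational approach to pressureless gas dynamics in \cite{CSW} is built on the cone $C_\RHO$ of transport plans with first marginal $\RHO\in\SP_2(\R^d)$ and monotone support. The velocity distributions compatible with this constraint form the tangent cone
\begin{equation}\label{E:tan}
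\TC:=\overline{\big\{\mu\in\SP_\RHO(\R^{2d}):(\pi^1,\pi^1+\tau\pi^2)\#\mu\in C_\RHO\text{ for some }\tau>0\big\}}^{\,\WAS_\RHO}.
\end{equation}
Sedjro and Westdickenberg \cite{SW} proposed it as an alternative to the geometric tangent cone of \cite{AGS,Gigli}, and described it for $d=1$: a tangent plan may split the atoms of $\RHO$ and nothing else. Aussedat \cite{Aus} has since described the splitting of mass in the geometric tangent cone in every dimension.

Because of the closure in \eqref{E:tan}, a tangent plan need not be admissible for any positive time. Its canonical approximation is the \emph{projected velocity}
\begin{equation}\label{E:quot}
\mu_\tau:=\Big(\pi^1,\frac{\pi^2-\pi^1}{\tau}\Big)\#\mathcal P_{C_\RHO}\big((\pi^1,\pi^1+\tau\pi^2)\#\mu\big),
\end{equation}
where $\mathcal P_{C_\RHO}$ is the metric projection. It follows from \cite[Proposition 3.3 and Lemma 3.4]{SW} that $\mu_\tau\to\mu$ in $\WAS_\RHO$ as $\tau\to0$ whenever $\mu\in\TC$. This is a statement about second moments. We ask how far it can be improved.

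On the real line much more is true. The projection onto nondecreasing functions is a contraction in every $L^p$, $1\le p\le\infty$; see Natile and Savar\'e \cite[Theorem 3.1]{NS}. In particular, projecting a velocity field never raises its maximal speed. That theory rests on a formula for the projection by convex envelopes. For $d\ge2$ one has the Hilbert space formulation of \cite{CSW} and the representation of the polar cone by stress fields of \cite{CW}. To our knowledge, the only bound on $\mu_\tau$ known for general $\RHO$ is the $L^2$ bound that comes from convexity.

In this work we find the exact range of exponents and the exact constant. For every $d$, $\RHO$ and $\tau$, the $L^p$ norms of the velocities satisfy
\begin{equation}\label{E:cp}
\|\mu_\tau\|_p\le c_p\|\mu\|_p,\qquad c_p:=\frac{p}{2\sqrt{p-1}},\qquad 2\le p<\infty.
\end{equation}
If $\mu\in\TC$ and $\|\mu\|_p<\infty$, the convergence $\mu_\tau\to\mu$ holds with the exponent $p$ as well. For $d\ge2$ and general $\RHO$, nothing better is possible. Measures on a logarithmic spiral show that $c_p$ is optimal, and three atoms rule out every $p<2$. The maximum principle is replaced by the tail estimate $O(e^{-2M^2})$, whose order is attained on a second spiral. A H\"older field on a compact set can even have an unbounded projected velocity for all $\tau$. We also show that no bound like \eqref{E:cp} holds for $p>2$ if monotone plans are replaced by optimal ones. For an individual marginal, such as the Lebesgue measure on a cube, we do not determine the best constants.

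The upper bounds come from a test field obtained by alternately averaging and truncating monotone maps. The truncation uses Minty's correspondence between monotone sets and contractions \cite{Minty}. The reduction to finitely many particles follows the strategy of \cite{NS}. The spirals carry stresses of the kind considered in \cite{CW}, and the finite examples are expansive motions in the sense of \cite{CDR}. The number $c_p$ is familiar from linear theory: it is the secant of the angle $\arcsin|1-2/p|$ in the theorem of Liskevich and Perelmuter on Markov generators \cite{LP}.

The plan is as follows. Section \ref{S:not} fixes the notation. Section \ref{S:pre} gives some approximation results and states the main theorem. Section \ref{S:up} proves the upper bounds, and Section \ref{S:ex} contains the examples.

\section{Notation and Definitions.}\label{S:not}

We list here our conventions and the results that we take from earlier work.
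\begin{itemize}
\item $\SP_2(\R^d)$ denotes the Borel probability measures with finite second moment, $\WAS_p$ the $p$-Wasserstein distance, and $\#$ the push-forward.
\item $\pi^1,\pi^2$ are the coordinate maps of $\R^d\times\R^d$. The set $\SP_\RHO(\R^{2d})$ consists of all $\mu\in\SP_2(\R^{2d})$ with $\pi^1\#\mu=\RHO$. We disintegrate $\mu=\mu_x(dv)\,\RHO(dx)$.
\item $\|\mu\|_p$ is the norm of $\pi^2$ in $L^p(\mu)$.
\item A set $S\subset\R^d\times\R^d$ is \emph{$\tau$-monotone}, where $0<\tau\le\infty$, if
\begin{equation}\label{E:mon}
\langle u-u',x-x'\rangle\ge-\tfrac1\tau|x-x'|^2\quad\text{for all }(x,u),(x',u')\in S.
\end{equation}
For $\tau=\infty$ this is ordinary monotonicity. For $\tau<\infty$ it says that the image of $S$ under $(\pi^1,\pi^1+\tau\pi^2)$ is monotone.
\end{itemize}

\begin{definition}[Distances]
For $\mu,\eta\in\SP_\RHO(\R^{2d})$ and $1\le p<\infty$ we put
\[
\WAS_{\RHO,p}(\mu,\eta)^p:=\int\WAS_p(\mu_x,\eta_x)^p\,\RHO(dx),\qquad \WAS_\RHO:=\WAS_{\RHO,2}.
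\]
\end{definition}

\begin{definition}[Projected velocity]
For $\mu\in\SP_\RHO(\R^{2d})$ and $0<\tau\le\infty$, let $\mu_\tau\in\SP_\RHO(\R^{2d})$ be the plan with $\tau$-monotone support that is closest to $\mu$ in $\WAS_\RHO$.
\end{definition}

Existence and uniqueness are part of Lemma \ref{L:lag}. The push-forward by $(\pi^1,\pi^1+\tau\pi^2)$ multiplies $\WAS_\RHO$ by $\tau$, so this definition agrees with \eqref{E:quot} for finite $\tau$. The plan $\mu_\infty$ is $\mathcal P_{C_\RHO}(\mu)$ itself.

\begin{theorem}\label{T:known}
The following facts are known.
\begin{enumerate}
\item[(i)] \textup{(\cite{Gigli})} $\WAS_\RHO(\mu,\eta)^2$ is the minimum of $\E|U-V|^2$ over all random triples $(X,V,U)$ such that $(X,V)$ has law $\mu$ and $(X,U)$ has law $\eta$.
\item[(ii)] \textup{(\cite{Kir})} A Lipschitz map from a subset of $\R^d$ to $\R^d$ extends to $\R^d$ with the same constant.
\item[(iii)] \textup{(\cite{Minty})} A continuous map $F:\R^d\to\R^d$ is bijective if there is $c>0$ with $\langle F(x)-F(x'),x-x'\rangle\ge c|x-x'|^2$ for all $x,x'$.
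\end{enumerate}
\end{theorem}

\section{Preliminary.}\label{S:pre}

In this section we pass to a Hilbert space and then to finitely many particles. Let $(X,V)$ be a random pair with law $\mu$ on some probability space $\Omega$. Let $K_\tau$ be the set of all $U\in L^2(\Omega;\R^d)$ such that $(X,U)$ lies almost surely in a $\tau$-monotone set. It is closed and convex, and it contains $0$. The projection $V_\tau$ of $V$ onto $K_\tau$ is characterized by $V_\tau\in K_\tau$ and
\begin{equation}\label{E:vi}
\E\langle V-V_\tau,U-V_\tau\rangle\le0\quad\text{for all }U\in K_\tau.
\end{equation}
The choice $U=0$ gives $\|V_\tau\|_2\le\|V\|_2$. If $\mu=(\ID,v)\#\RHO$, we take $\Omega=(\R^d,\RHO)$ and write $v_\tau$ for $V_\tau$. The next lemma is essentially in \cite{CSW}.

\begin{lemma}\label{L:lag}
Let $(X',V',U')$ be a square integrable triple such that $(X',V')$ has law $\mu$ and the law of $(X',U')$ has $\tau$-monotone support. Then $\E|U'-V'|^2\ge\E|V_\tau-V|^2$, with equality only if the triple has the same law as $(X,V,V_\tau)$. Hence $\mu_\tau$ exists, is unique, and is the law of $(X,V_\tau)$.
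\end{lemma}

\begin{proof}
Let $\bar u(x,v)$ be the conditional mean of $U'$ given $(X',V')=(x,v)$. Since \eqref{E:mon} is affine in $u$ and in $u'$, we have $\bar u(X,V)\in K_\tau$. The first claim follows from
\[
\E|U'-V'|^2=\E|U'-\bar u(X',V')|^2+\E|\bar u(X,V)-V|^2 .
\]
The second then follows from Theorem \ref{T:known}(i).
\end{proof}

\begin{lemma}\label{L:lim}
\textup{(a)} For $c>0$, the set $K_\tau$ does not change when $(X,\tau)$ is replaced by $(cX,c\tau)$. Moreover, $(cV)_\tau=cV_{c\tau}$.

\textup{(b)} $V_\tau\to V_\infty$ in $L^2$ as $\tau\to\infty$.

\textup{(c)} If $\mu\in\TC$, then $V_\tau\to V$ in $L^2$ as $\tau\to0$.
\end{lemma}

\begin{proof}
Part (a) is read off from \eqref{E:mon}. For $\tau<\tau'$ we have $K_{\tau'}\subset K_\tau$, and \eqref{E:vi} gives
\[
\|V_{\tau'}-V_\tau\|_2^2\le\|V-V_{\tau'}\|_2^2-\|V-V_\tau\|_2^2 .
\]
Thus $V_\tau$ converges as $\tau\to\infty$. The limit lies in $\bigcap_{\tau<\infty}K_\tau=K_\infty$ and is no farther from $V$ than $V_\infty$ is, which proves (b). Finally, $\|V_\tau-V\|_2$ is the distance from $\mu$ to the set of plans with $\tau$-monotone support. These sets increase as $\tau\downarrow0$, and $\TC$ is the closure of their union.
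\end{proof}

\begin{lemma}\label{L:emp}
Let $\mu^n$ be the empirical measure of the first $n$ terms of a sequence of independent samples of $\mu$. For each $\tau$, almost surely $(\mu^n)_\tau\to\mu_\tau$ weakly.
\end{lemma}

\begin{proof}
Take independent samples $(x_j,v_j,u_j)$ of $(X,V,V_\tau)$. Let $(u^n_j)_{j\le n}$ be the projection of $(v_j)_{j\le n}$ on the uniform probability space $\{1,\dots,n\}$, and let $\alpha^n$ be the empirical measure of the triples $(x_j,v_j,u_j^n)$. Since $(u_j)_{j\le n}$ is a competitor, the law of large numbers gives, almost surely, $\mu^n\to\mu$ weakly and
\[
\limsup_{n\to\infty}\int|u-v|^2\,d\alpha^n\le\E|V_\tau-V|^2 .
\]
So $(\alpha^n)$ is tight. Having $\tau$-monotone support is preserved under weak limits. By Lemma \ref{L:lag}, every limit point of $(\alpha^n)$ is the law of $(X,V,V_\tau)$.
\end{proof}

We can now state our main result. The constant $c_p$ is defined in \eqref{E:cp}.

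\begin{theorem}\label{T:main}
For all $d\ge1$, $0<\tau\le\infty$, $\RHO\in\SP_2(\R^d)$ and $\mu\in\SP_\RHO(\R^{2d})$, the following hold.
\begin{enumerate}
\item[(i)] If $2\le p<\infty$ and $\|\mu\|_p<\infty$, then $\|\mu_\tau\|_p\le c_p\|\mu\|_p$. If also $\mu\in\TC$, then $\WAS_{\RHO,p}(\mu_\tau,\mu)\to0$ as $\tau\to0$.
\item[(ii)] If $\|\mu\|_\infty\le1$, then $\mu_\tau(\{|\pi^2|>M\})\le e^{14}e^{-2M^2}$ for all $M>0$.
\end{enumerate}
For every $d\ge2$, these bounds are optimal in the following sense.
\begin{enumerate}
\item[(iii)] Fix $\tau\in(0,\infty]$. The supremum of $\|v_\tau\|_{L^p(\RHO)}/\|v\|_{L^p(\RHO)}$ over all compactly supported $\RHO$ and all bounded fields $v\ne0$ equals $c_p$ if $2\le p<\infty$. It is infinite if $1\le p<2$.
\item[(iv)] For every $\tau\in(0,\infty]$ and $M\ge1$, there are $\RHO$ and a field $v$ with $|v|\le1$ such that $\RHO(\{|v_\tau|>M\})\ge\frac12e^{-2M^2}$. For $\tau=\infty$, one pair $(\RHO,v)$ serves for all $M\ge1$.
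\item[(v)] For every $0<\alpha<\frac12$, there are a compactly supported $\RHO$ and an $\alpha$-H\"older field $v$ such that $v_\tau\notin L^\infty(\RHO)$ for every $\tau\in(0,\infty]$.
\end{enumerate}
\end{theorem}

Lipschitz fields are dense in $L^2(\RHO)$, so every plan induced by a field lies in $\TC$. Thus (v) shows that the convergence in (i) also fails for $p=\infty$.

\section{The projected velocity is bounded in $L^p$ for $2\le p<\infty$.}\label{S:up}

In this section we prove the upper bounds. On the line, one would test \eqref{E:vi} with a nonlinear function of $V_\tau$. For $d\ge2$ such a composition need not be monotone, and we construct a substitute.

For $0<\theta<1$, let $\LL_\theta$ be the set of maps $w:\R^d\to\R^d$ with
\[
|w(x)-w(x')|\le\theta\,|x-x'+w(x)-w(x')|\quad\text{for all }x,x'.
\]
This set contains $0$. It is convex, because $\{y:|y|\le\theta|h+y|\}$ is a ball for each $h$. Every $w\in\LL_\theta$ is Lipschitz, and squaring the inequality shows that its graph is $2$-monotone. By Theorem \ref{T:known}(iii), $\ID+w$ is bijective. The map $\Phi:=w\circ(\ID+w)^{-1}$ is $\theta$-Lipschitz, and
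\begin{equation}\label{E:fix}
w(x)\text{ is the unique solution $y$ of }\ y=\Phi(x+y).
\end{equation}
Conversely, every $\theta$-Lipschitz map $\Phi:\R^d\to\R^d$ defines an element of $\LL_\theta$ through \eqref{E:fix}.

\begin{lemma}[Truncation]\label{L:trunc}
For $w\in\LL_\theta$ and $R>0$, there is $[w]_R\in\LL_\theta$ with the following properties.
\begin{enumerate}
\item[(a)] If $|w(x)|\le R$, then $[w]_R(x)=w(x)$.
\item[(b)] If $|w(x)|>R$, then there are a unit vector $\xi$ and $s>0$ such that $[w]_R(x)=R\xi$ and $w(x-s\xi)=(R+s)\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi$ be the nearest point projection onto the closed ball of radius $R$ about $0$. Define $[w]_R$ by \eqref{E:fix} with $\Pi\circ\Phi$ in place of $\Phi$. Uniqueness of the fixed point gives (a).

In case (b), put $y:=\Phi(x+[w]_R(x))$, so that $[w]_R(x)=\Pi y$. If $|y|\le R$, then $y=\Phi(x+y)$ and hence $y=w(x)$, which is impossible. Thus $y=(R+s)\xi$ with $s>0$ and $|\xi|=1$, and $[w]_R(x)=R\xi$. Now $y=\Phi(x-s\xi+y)$, so $y=w(x-s\xi)$.
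\end{proof}

By a \emph{profile} we mean a $C^1$ function $G$ on an interval $[a_0,\infty)$, $a_0\ge0$, with these properties: $G(a_0)=G'(a_0)=0$, the derivative $G'$ increases strictly to infinity, and $G'$ has a right derivative $G''(a)\in(0,\infty]$ at every $a>a_0$.

\begin{proposition}[Test field]\label{P:test}
Let $G$ be a profile and $\tau<\infty$. Let $(x_j,u_j)$, $1\le j\le n$, form a $\tau$-monotone set. Then there are $T>0$ and vectors $z_j$ such that the pairs $(x_j,u_j-z_j/T)$ form a $\tau$-monotone set. For each $j$, either $z_j=0$ and $|u_j|\le a_0$, or
\begin{equation}\label{E:z}
u_j=a\xi+\nu,\qquad z_j=G(a)\xi+G'(a)\nu,\qquad|\nu|^2\le\frac{aG'(a)-G(a)}{G''(a)},
\end{equation}
where $a>a_0$, the unit vector $\xi$, and the vector $\nu\perp\xi$ depend on $j$.
\end{proposition}

\begin{proof}
After a dilation of the points $x_j$, we may assume that $\tau=2$. Let $g(t):=\int_0^t(G')^{-1}$ be the Legendre transform of $G$. It is convex, and $g'(0)=a_0$. At $t=G'(a)>0$ we have
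\begin{equation}\label{E:leg}
g(t)=aG'(a)-G(a)>0,\qquad g'(t)=a,\qquad g''(t)=1/G''(a),
\end{equation}
where $g''$ is a right derivative. Fix $T>1$ with $g'(T-1)>\max_j|u_j|$.

\emph{Step 1: the iteration.} Let $0<\delta<1$ and $\theta:=1-\delta$. Our assumption reads $|u_j-u_l|\le|(x_j+u_j)-(x_l+u_l)|$. By Theorem \ref{T:known}(ii), there is a $\theta$-Lipschitz map $\Phi$ with $\Phi((x_j+u_j)/\theta)=u_j$ for all $j$. The corresponding map $u\in\LL_\theta$ satisfies
\[
u(x_j^\delta)=u_j,\qquad\text{where }x_j^\delta:=(x_j+u_j)/\theta-u_j .
\]
Put $w_0:=0$ and $R_0:=0$. For $k\ge1$ define
\[
R_k:=\frac{g(k\delta)}{k\delta},\qquad w_k:=\Big[\frac{k-1}{k}\,w_{k-1}+\frac1k\,u\Big]_{R_k}.
\]
Then $w_k\in\LL_\theta$, and $|w_k|\le R_k$ on all of $\R^d$.

\emph{Step 2: the last truncation.} Suppose that case (b) of Lemma \ref{L:trunc} occurs at the point $x_j^\delta$ in step $k$. Writing $x':=x_j^\delta-s\xi$, and using that the graph of $u$ is $2$-monotone, we find
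\[
k(R_k+s)=(k-1)\langle w_{k-1}(x'),\xi\rangle+\langle u(x'),\xi\rangle
\le(k-1)R_{k-1}+\langle u_j,\xi\rangle+\frac s2 .
\]
It follows that
\begin{equation}\label{E:long}
\langle u_j,\xi\rangle\ge\frac{g(k\delta)-g(k\delta-\delta)}{\delta}\ge g'(k\delta-\delta).
\end{equation}
In particular $k\delta<T$. For the last such step, set $t_j^\delta:=k\delta$ and $\xi_j^\delta:=\xi$. If there is none, set $t_j^\delta:=0$ and let $\xi_j^\delta$ be any unit vector. All later steps fall under case (a), so
\begin{equation}\label{E:free}
k\delta\,w_k(x_j^\delta)=g(t_j^\delta)\,\xi_j^\delta+(k\delta-t_j^\delta)\,u_j\quad\text{whenever }k\delta\ge t_j^\delta .
\end{equation}

\emph{Step 3: the limit.} Let $\delta\to0$ along a sequence for which $t_j^\delta\to t_j$ and $\xi_j^\delta\to\xi_j$ for all $j$. Define
\[
z_j:=t_ju_j-g(t_j)\xi_j .
\]
With $k=\lceil T/\delta\rceil$, formula \eqref{E:free} gives $w_k(x_j^\delta)\to u_j-z_j/T$. Since $x_j^\delta\to x_j$, the pairs $(x_j,u_j-z_j/T)$ form a $2$-monotone set. The left side of \eqref{E:free} has norm at most $g(k\delta)$, so we also obtain
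\begin{equation}\label{E:ball}
|g(t_j)\xi_j+hu_j|\le g(t_j+h)\quad\text{for all }h>0.
\end{equation}

If $t_j=0$, then $z_j=0$, and \eqref{E:ball} gives $|u_j|\le g'(0)=a_0$. If $t_j>0$, put $a:=g'(t_j)$. Then $\langle u_j,\xi_j\rangle\ge a$ by \eqref{E:long}. Squaring \eqref{E:ball} and expanding at $h=0$, we get
\[
2hg(t_j)\big(\langle u_j,\xi_j\rangle-a\big)+h^2\big(|u_j|^2-a^2-g(t_j)g''(t_j)\big)\le o(h^2).
\]
Hence $\langle u_j,\xi_j\rangle=a$, and $\nu:=u_j-a\xi_j$ satisfies $|\nu|^2\le g(t_j)g''(t_j)$. In view of \eqref{E:leg}, this is \eqref{E:z}.
\end{proof}

Consider now a finite space $\Omega$ with masses $m_j$, positions $x_j$, velocities $v_j$, and projected velocities $u_j$. If $\tau<\infty$, we may insert $U=(u_j-z_j/T)_j$ in \eqref{E:vi}. This gives
\begin{equation}\label{E:key}
\sum_jm_j\langle u_j-v_j,z_j\rangle\le0 .
\end{equation}

\begin{proposition}\label{P:Lp}
Let $2<p<\infty$, $\|\mu\|_p<\infty$ and $0<\tau\le\infty$. Then $\|\mu_\tau\|_p\le c_p\|\mu\|_p$. Moreover, there are constants $\kappa,C$, depending only on $p$, such that for all $M>0$
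\begin{equation}\label{E:ui}
\int_{|u|>2\kappa M}|u|^p\,d\mu_\tau\le C\|\mu\|_p^{p-1}\bigg(\frac{\|\mu\|_p}{\sqrt M}+\Big(\int_{|v|>\sqrt M}|v|^p\,d\mu\Big)^{1/p}\bigg).
\end{equation}
\end{proposition}

\begin{proof}
Both left sides are weakly lower semicontinuous in $\mu_\tau$. By Lemma \ref{L:lim}(b), Lemma \ref{L:emp} and the law of large numbers, we may therefore assume that $\tau$ and $\Omega$ are finite. Write $q:=p-1$ and $p':=p/q$. We drop the index $j$.

Take $G(a)=a^q$ on $[0,\infty)$. We claim that
\begin{equation}\label{E:point}
\langle u,z\rangle\ge\frac2{p'}\Big(\frac{|z|^2}{p}\Big)^{p'/2}+\frac2p\Big(\frac{q|u|^2}{p}\Big)^{p/2}.
\end{equation}
This is clear if $u=z=0$. Otherwise \eqref{E:z} gives $|\nu|^2\le a^2/q$, so the number $\varepsilon:=(1-q|\nu|^2/a^2)/p$ lies in $[0,1/p]$. With $A:=1-q\varepsilon$ and $B:=1-\varepsilon$, we compute
\[
\frac{|z|^2}{p}=a^{2q}A,\qquad\frac{q|u|^2}{p}=a^2B,\qquad\langle u,z\rangle=a^p(A+B).
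\]
We must show that $F(\varepsilon):=A+B-\frac2{p'}A^{p'/2}-\frac2pB^{p/2}$ is nonnegative. We have $F(0)=0$. Bernoulli's inequality gives $A\le B^q$, so $A^{p'/2-1}\ge Y:=B^{1-p/2}\ge1$. Therefore
\[
F'(\varepsilon)=-p+qA^{p'/2-1}+B^{p/2-1}\ge-p+(q-1)Y+(Y+1/Y)\ge0,
\]
and \eqref{E:point} follows.

By Young's inequality,
\[
\langle v,z\rangle\le\frac2{p'}\Big(\frac{|z|^2}{p}\Big)^{p'/2}+\frac2p\Big(\frac{p|v|^2}{4}\Big)^{p/2}.
\]
Subtracting this from \eqref{E:point} yields
\[
\langle u-v,z\rangle\ge\frac2p\Big(\frac qp\Big)^{p/2}\big(|u|^p-c_p^p|v|^p\big).
\]
The first assertion now follows from \eqref{E:key}.

For the second, take $G(a)=(a-M)^q$ on $[M,\infty)$ and $\kappa:=\sqrt{q/(q-1)}$. Then $z=0$ when $|u|\le M$. When $|u|>M$, \eqref{E:z} gives
\[
a\le|u|\le\kappa a,\qquad|z|\le p|u|^q,\qquad\langle u,z\rangle\ge(a-M)^p\ge0 .
\]
If $|u|>2\kappa M$, then $a-M\ge|u|/(2\kappa)$. So \eqref{E:key} implies
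\[
\sum_{|u_j|>2\kappa M}m_j|u_j|^p\le p(2\kappa)^p\sum_{|u_j|>M}m_j|v_j||u_j|^q .
\]
In the last sum, either $|v_j|\le|u_j|/\sqrt M$ or $|v_j|>\sqrt M$. H\"older's inequality and the first assertion give \eqref{E:ui}.
\end{proof}

\begin{proposition}\label{P:tail}
If $\|\mu\|_\infty\le1$, then $\mu_\tau(\{|\pi^2|>M\})\le e^{14-2M^2}$ for all $M>0$ and $0<\tau\le\infty$.
\end{proposition}

\begin{proof}
As before, we may assume that $\tau$ and $\Omega$ are finite. The claim is trivial for $M^2\le7$, so write $M^2=L^2+6$ with $L>1$. For a profile $G$ on $[0,\infty)$, put $\lambda:=G'/G$. From \eqref{E:z} and the inequality $\sqrt y\le\lambda/4+y/\lambda$, we get
\[
\langle u-v,z\rangle\ge G(a)\Big(a+\lambda|\nu|^2-\sqrt{1+\lambda^2|\nu|^2}\Big)\ge G(a)\Big(a-\frac1\lambda-\frac\lambda4\Big)=:H(a).
\]
Particles with $u=z=0$ are assigned $a=0$ and $H=0$. We define $G$ in three pieces, whose values and first derivatives match.

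On $[0,1]$ let $G(a):=a^2$. Here $H(a)=(a^3-a)/2\ge-1/5$.

On $[1,L]$ write $a=\cosh s$ with $s\ge0$, and let $G(a):=\exp(e^s\sinh s-s)$. Here $\lambda=2e^s$ and $H=0$. Since $e^s\ge2\sinh s$, the number $\lambda_0:=\lambda(L)$ satisfies
\[
\lambda_0\ge2L,\qquad\lambda_0G(L)\ge2e^{2L^2-2}.
\]

On $[L,\infty)$ let $G(a):=G(L)(1+h+h^2/2)$, where $h:=\lambda_0(a-L)$. Here $\lambda_0/(1+h)\le\lambda\le\lambda_0$. Thus $a-1/\lambda\ge L-1/\lambda_0=\lambda_0/4$, and
\[
H(a)\ge G(L)(\lambda_0-\lambda)/4\ge0 .
\]
For $h\ge2$ we have $\lambda\le3\lambda_0/5$, and so $H(a)\ge\frac15e^{2L^2-2}$.

By \eqref{E:key}, the particles with $a\ge L+2/\lambda_0$ have total mass at most $e^{2-2L^2}=e^{14-2M^2}$. It remains to show that all other particles have $|u|\le M$. The quotient $aG'/G''$ equals $a^2$ on $(0,1)$. It is at most $a/\lambda\le1/2$ on $[1,L)$, since $\lambda$ increases there. It is at most $3a/\lambda_0\le3$ on $[L,L+2/\lambda_0)$. Hence \eqref{E:z} gives $|u|^2\le(L+1/L)^2+3\le M^2$.
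\end{proof}

\section{Optimality of the bounds.}\label{S:ex}

In this section we construct the examples. They lie in the plane $\CC$, with $\langle a,b\rangle=\RE(a\bar b)$. They remain valid in $\R^d$ for $d\ge2$: deleting the other components of a competitor keeps it in $K_\tau$ and brings it closer to $v$.

We begin with $\tau=\infty$. By \eqref{E:vi}, a field $u\in K_\infty$ equals $v_\infty$ as soon as
\begin{equation}\label{E:crit}
\int\langle v-u,w\rangle\,d\RHO\le0\quad\text{for all }w\in K_\infty,\text{ with equality for }w=u .
\end{equation}
In the first two examples $u$ is the rigid rotation $u(x)=ix$, and \eqref{E:crit} comes from the following lemma.

\begin{lemma}\label{L:curve}
Let $0<S\le\infty$. Let $x:[0,S)\to\CC$ be smooth, let $w:[0,S)\to\CC$ be locally integrable, and let $\phi\ge0$ be smooth with compact support in $[0,S)$. Suppose that the pairs $(x(r),w(r))$ form a monotone set when $r$ runs through a set $E$ of full measure. Assume that $0\in E$, or that $\phi$ vanishes near $0$. Then
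\[
\phi(0)\langle w(0),x'(0)\rangle+\int_0^S\langle w,(\phi x')'\rangle\,dr\le0,
\]
with equality if $w=ix$.
\end{lemma}

\begin{proof}
For small $h>0$, put
\[
F_h(r):=\phi(r)\,\frac{x(r)-x((r-h)_+)}{\min\{r,h\}}=\phi(r)\int_0^1x'(r-s\min\{r,h\})\,ds,
\]
and extend $F_h$ by zero beyond $S$. By monotonicity, $\langle w(r)-w((r-h)_+),F_h(r)\rangle\ge0$ for almost every $r$. Integrating and dividing by $h$, we obtain
\[
\Big\langle w(0),\frac1h\int_0^hF_h\,dr\Big\rangle+\int_0^S\Big\langle w(r),\frac{F_h(r+h)-F_h(r)}{h}\Big\rangle\,dr\le0 .
\]
The functions $F_h$ are uniformly Lipschitz, and the difference quotient tends to $(\phi x')'(r)$ for every $r>0$. Dominated convergence gives the inequality. For $w=ix$, integrate by parts and use $\langle ix',x'\rangle=0$.
\end{proof}

\begin{proposition}\label{P:spiral}
Let $2<p<\infty$ and $c<c_p$. There are a compactly supported $\RHO$ and a bounded field $v$ with $\|v_\infty\|_{L^p(\RHO)}>c\|v\|_{L^p(\RHO)}$.
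\end{proposition}

\begin{proof}
Let $q:=p-1$, $\zeta:=1+i\sqrt q$, and $x(r):=e^{\zeta r}$ for $0\le r\le S$, with $S$ large. Let $\RHO$ be the normalized image of $e^{-pr}dr$ under this injective curve. Choose $\chi\in C_c^\infty(0,S)$ with $0\le\chi\le1$, $|\chi'|\le2$, and $\chi=1$ on $[1,S-1]$. Put
\[
b:=\frac{p-2}{p^2},\qquad\phi(r):=\frac{b}{\sqrt q}\,\chi(r)e^{-pr},\qquad v(x(r)):=ix(r)+e^{pr}(\phi x')'(r).
\]
Lemma \ref{L:curve} and \eqref{E:crit} show that $v_\infty(x)=ix$.

Since $\zeta-p=i\sqrt q\,\zeta$, we have $v=ix(1+b\zeta^2)$ on $[1,S-1]$. From $\RE\zeta^2=2-p$ and $|\zeta^2|=p$, we find
\[
|1+b\zeta^2|^2=1-\frac{(p-2)^2}{p^2}=c_p^{-2}.
\]
On the two remaining intervals, $|v|/|x|$ is bounded independently of $S$. Finally, $|x(r)|^pe^{-pr}=1$. Hence
\[
\frac{\|v_\infty\|_{L^p(\RHO)}^p}{\|v\|_{L^p(\RHO)}^p}=\frac{S}{Sc_p^{-p}+O(1)}\longrightarrow c_p^p\quad\text{as }S\to\infty .\qedhere
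\]
\end{proof}

\begin{proposition}\label{P:gauss}
There are $\RHO\in\SP_2(\R^2)$ and a field $v$ with $|v|\le1$ such that
\[
\RHO(\{|v_\infty|>M\})=\frac{e^2}{10}\,e^{-2M^2}\quad\text{for all }M\ge1 .
\]
\end{proposition}

\begin{proof}
For $r\ge0$, let $x(r):=e^{ir}(1-ir/2)$ and $\phi(r):=2e^{-r^2/2}$. The curve is injective, since $|x(r)|^2=1+r^2/4$. With $y:=-i/2$, define
\[
\RHO:=\tfrac1{20}\Big(x\#\big(2re^{-r^2/2}dr\big)+9\delta_1+9\delta_y\Big),
\]
\[
v(x(r)):=ie^{ir}\quad(r>0),\qquad v(1):=\frac{-4+8i}{9},\qquad v(y):=\frac{17+4i}{18}.
\]
Then $|v|\le1$. From $x'(r)=\frac12e^{ir}(r+i)$ we compute $\phi(0)x'(0)=i$ and
\[
(\phi x')'=-r^2e^{ir-r^2/2}=2re^{-r^2/2}(v-ix).
\]
At the atoms, $9(v(1)-i)=i-4(1-y)$ and $9(v(y)-iy)=4(1-y)$. For $w\in K_\infty$ it follows that
\begin{align*}
20\int\langle v-ix,w\rangle\,d\RHO={}&\phi(0)\langle w(1),x'(0)\rangle+\int_0^\infty\langle w\circ x,(\phi x')'\rangle\,dr\\
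&-4\langle w(1)-w(y),1-y\rangle .
\end{align*}

The field $w$ is essentially bounded on every compact arc of the spiral. Indeed, $\langle w(x),\bar x-x\rangle\le\langle w(\bar x),\bar x-x\rangle$, and we may use three points $\bar x$ of the spiral whose triangle contains the arc in its interior. So Lemma \ref{L:curve} applies to $\phi$ multiplied by a cutoff. The cutoff can be removed because $w\in L^2(\RHO)$. Thus the right side is nonpositive, and it vanishes for $w=ix$.

By \eqref{E:crit}, $v_\infty(x)=ix$. For $M\ge1$, the set $\{|x|>M\}$ corresponds to $r^2>4(M^2-1)$, and its mass is $\frac1{10}e^{2-2M^2}$.
\end{proof}

\begin{proposition}\label{P:three}
For $1\le p<2$, the quotient $\|v_\infty\|_{L^p(\RHO)}/\|v\|_{L^p(\RHO)}$ is unbounded over measures $\RHO$ with three atoms and fields $v\neq0$.
\end{proposition}

\begin{proof}
Let $0<\varepsilon<1$. Put masses proportional to $1,1,2\varepsilon^2$ at the points $1,-1,i\varepsilon$, and define
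\begin{align*}
v(\pm1)&:=0,&v(i\varepsilon)&:=-i(2+\varepsilon^2),\\
u(\pm1)&:=\varepsilon(\pm1-i\varepsilon),&u(i\varepsilon)&:=-i(1+\varepsilon^2).
\end{align*}
The field $u$ is monotone, with equality in \eqref{E:mon} for the two pairs containing $i\varepsilon$. The integral in \eqref{E:crit} is a positive multiple of
\[
-\sum_\pm\langle w(\pm1)-w(i\varepsilon),\pm1-i\varepsilon\rangle .
\]
So $u=v_\infty$. The $p$-th power of the quotient is at least $3^{-p}\varepsilon^{p-2}$.
\end{proof}

To treat all time steps with one field, we use a flat zigzag. Pressing it lightly from the side drives its far end forward at high speed.

\begin{lemma}\label{L:zig}
Let $0<\alpha<\frac12$, $n\ge1$ and $\varepsilon>0$. There are a finitely supported $\RHO$ on $\{|x|\le\varepsilon\}$ and a field $v$ on its support, with $|v|\le\varepsilon$ and $\alpha$-H\"older constant at most $1$, such that
\begin{enumerate}
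\item[(a)] $\max|v_\tau|\ge n$ for every $\tau\in[1/n,\infty]$;
\item[(b)] for every $\tau\in(0,\infty]$, all values of $v_\tau$ lie within distance $\varepsilon(1+1/\tau)$ of the ray $[0,\infty)\subset\CC$.
\end{enumerate}
\end{lemma}

\begin{proof}
For small $\eta>0$, put
\[
\ell:=\eta^{1/\alpha},\qquad\sigma:=\frac{\eta}{24n},\qquad N:=\lceil200n^2/\eta^2\rceil .
\]
Since $\alpha<\frac12$, we have $\ell=o(\eta^2)$ and $N\ell\to0$ as $\eta\to0$. For $0\le j\le2N$, define
\[
(x_j,v(x_j)):=\begin{cases}(j\ell,\ 0)&\text{for even }j,\\(j\ell+i\sigma\ell,\ -i\eta)&\text{for odd }j,\end{cases}
\]
and give $x_j$ a mass proportional to $2^{-j}$. For small $\eta$, the conditions on the support and on $v$ hold. Write $u:=v_\tau$ and $B:=\max|u-v|$.

Fix $j$ and consider two fields $\psi$. The first equals $0$ before $x_j$, equals $\sigma+i(-1)^j$ at $x_j$, and equals $2\sigma$ after $x_j$. The second equals $-i(-1)^j$ at $x_j$ and $0$ elsewhere. Both are monotone, because the points lie on two horizontal lines at distance $\sigma\ell$ and their real parts differ by at least $\ell$. So $u+\psi\in K_\tau$, and \eqref{E:vi} gives $\int\langle u-v,\psi\rangle\,d\RHO\ge0$. The total mass after $x_j$ is less than the mass of $x_j$. We deduce that
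\begin{equation}\label{E:lat}
-3\sigma B\le(-1)^j\IM(u-v)(x_j)\le0 .
\end{equation}

To prove (a), we combine \eqref{E:lat} with \eqref{E:mon} for two consecutive points:
\[
\RE\big(u(x_{j+1})-u(x_j)\big)\ge\sigma(\eta-6\sigma B)-2\ell/\tau .
\]
Suppose that $\tau\ge1/n$ and $B\le2n$. Then the right side is at least $\eta^2/(48n)-2n\ell$, which exceeds $\eta^2/(50n)$ for small $\eta$. Summing over $j$ gives $2B\ge8n$, a contradiction. Hence $B>2n$, and (a) follows.

For (b), note that every atom has mass at least $2^{-2N-1}$. Proposition \ref{P:tail} and Lemma \ref{L:lim}(a) give $\max|u|\le\eta\sqrt{N+8}$. So $B\le16n$ for small $\eta$, and $|\IM u|\le3\eta$ by \eqref{E:lat}. The atoms $x_0,x_1$ each have mass at least $1/4$, so the $L^2$ bound gives $|u(x_0)|,|u(x_1)|\le2\eta$. Comparing $x_j$ with the one of these on its own horizontal line, we obtain $\RE u(x_j)\ge-2\eta-2N\ell/\tau$. This proves (b) for small $\eta$.
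\end{proof}

\begin{proposition}\label{P:hold}
For $0<\alpha<\frac12$, there are a compactly supported $\RHO$ and an $\alpha$-H\"older field $v$ such that $v_\tau\notin L^\infty(\RHO)$ for every $\tau\in(0,\infty]$.
\end{proposition}

\begin{proof}
For $n\ge1$, let $(\RHO^n,v^n)$ be given by Lemma \ref{L:zig} with $\varepsilon=\varepsilon_n:=4^{-n-4}$. We attach it to the unit circle at $e_n:=\exp(i2^{-n})$. That is, the $n$-th block of $\RHO$ is the image of $2^{-n}\RHO^n$ under $y\mapsto x=e_n(1+y)$. On this block we set
\[
v(x):=e_n(1+v^n(y)),\qquad u(x):=e_n(1+v^n_\tau(y)).
\]
The field $u$ is in $L^2(\RHO)$, and it solves the minimization problem on each block separately. It is unbounded by Lemma \ref{L:zig}(a). To see that $u=v_\tau$, we only have to check \eqref{E:mon} between different blocks.

Let $x$ lie in block $m$ and $x'$ in block $n>m$. The distance $D:=|e_m-e_n|$ satisfies $2^{-m-2}\le D\le\frac12$, so $\varepsilon_m,\varepsilon_n\le D^2/16$. Thus $x-x'$ differs from $e_m-e_n$ by at most $D^2/8$. Since $\langle e_m,e_m-e_n\rangle=\langle e_n,e_n-e_m\rangle=D^2/2$, we get
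\[
\langle e_m,x-x'\rangle\ge0,\qquad\langle e_n,x'-x\rangle\ge0 .
\]
By Lemma \ref{L:zig}(b),
\[
u(x)+x/\tau=te_m+(1+1/\tau)(e_m+r)\quad\text{with }t\ge0,\ |r|\le D^2/8 .
\]
The same holds at $x'$ with $e_n$ and some $t',r'$. As $\langle e_m-e_n+r-r',x-x'\rangle\ge0$, inequality \eqref{E:mon} follows.

For the same points, $|v(x)-v(x')|\le D+D^2/8\le2|x-x'|$. So $v$ is $\alpha$-H\"older on the union of the blocks, and it extends to an $\alpha$-H\"older field on the whole space.
\end{proof}

Our last example shows that \eqref{E:cp} depends on the use of monotone plans.

\begin{proposition}\label{P:opt}
Let $\tilde v_\tau$ be the projection of $v$ onto
\[
\tilde K_\tau:=\{u\in L^2(\RHO):(\ID,\ID+\tau u)\#\RHO\text{ is optimal for the quadratic cost}\}.
\]
There is a probability measure $\RHO$ on the unit circle such that, for $v(x)=ix$ and every $p>2$, we have $\|\tilde v_\tau\|_{L^p(\RHO)}\to\infty$ as $\tau\to0$.
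\end{proposition}

\begin{proof}
Write $x=e^{it}$ with $0<t<2\pi$. Let $\RHO=m(t)\,dt$, with $m(t)$ proportional to $t\log^2(t/20)$. The field $f:=ix/m$ lies in $L^2(\RHO)$, but not in $L^p(\RHO)$ for any $p>2$.

Optimality is equivalent to cyclical monotonicity of the support \cite{AGS}. So the sets $\tilde K_\tau$ are closed and convex, and they increase as $\tau\downarrow0$. For $u\in\tilde K_\tau$, averaging the cyclical inequality over all inscribed regular $n$-gons gives
\[
\int_0^{2\pi}\big\langle x+\tau u,(e^{\pm2\pi i/n}-1)x\big\rangle\,dt\le0 .
\]
Here $u\in L^1(dt)$ because $1/m$ is integrable. Multiplying by $n$ and letting $n\to\infty$, we get $\int\langle u,ix\rangle\,dt=0$. This says that $u\in f^\perp$.

Conversely, smooth fields with zero circulation are dense in $f^\perp$. Each is the restriction of the gradient of a function in $C_c^\infty(\R^2)$, so it lies in $\tilde K_\tau$ for small $\tau$. Thus $\tilde v_\tau$ converges in $L^2(\RHO)$ to the projection of $v$ onto $f^\perp$, which is $v-2\pi f/\|f\|_{L^2(\RHO)}^2$. Fatou's lemma concludes the proof.
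\end{proof}

It remains to assemble the pieces.

\begin{proof}[Proof of the main theorem]
For $p=2$, part (i) follows from \eqref{E:vi} and Lemma \ref{L:lim}(c). For $p>2$, the bound is in Proposition \ref{P:Lp}, and \eqref{E:ui} shows that the functions $|V_\tau|^p$ are uniformly integrable. If $\mu\in\TC$, then Lemma \ref{L:lim}(c) and Vitali's theorem give
\[
\WAS_{\RHO,p}(\mu_\tau,\mu)\le\|V_\tau-V\|_p\longrightarrow0\quad\text{as }\tau\to0 .
\]
Part (ii) is Proposition \ref{P:tail}.

For $p=2$, the supremum in (iii) is attained by constant fields. For $\tau=\infty$, the other cases of (iii) follow from (i) and Propositions \ref{P:spiral} and \ref{P:three}, while (iv) follows from Proposition \ref{P:gauss} and $e^2/10>1/2$. By Lemma \ref{L:lim}(b) and Fatou's lemma, a strict lower bound on $\|v_\infty\|_{L^p(\RHO)}$ or on $\RHO(\{|v_\infty|>M\})$ remains true for $v_{\tau'}$ when $\tau'$ is large. Dilating the positions by $\tau/\tau'$ transfers it to any prescribed finite $\tau$, by Lemma \ref{L:lim}(a). Finally, (v) is Proposition \ref{P:hold}.
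\end{proof}

\end{document}
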